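\documentclass[reqno,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Proj}{Proj}

\title{On the $\ell_0$ Isoperimetric Coefficient for Overcomplete Sets of Directions}
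\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fernandez proved that the $\ell_0$ isoperimetric coefficient of a measurable subset of $\R^n$ is $O(n^{-1/2})$, and that cubes attain this order. We determine how far convex bodies can exceed this bound when the coordinate axes are replaced by $N$ arbitrary directions. For large $n$ and $n\le N\le e^{c\sqrt n}$, the supremum of the coefficient over all convex bodies and all sets of $N$ directions is $\Theta(\log(eN/n)/\sqrt n)$. In the same range, if the directions are the axes together with $M=N-n$ random ones, then with high probability the upper bound holds for every measurable set, and the Euclidean ball attains its order provided that $M\ge n\log^2n$. The coefficient of the cube stays at $\Theta(n^{-1/2})$ for these directions as long as $\log N\le n^{1/3}$.
\end{abstract}

\section{Introduction}

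A standard way to sample from a convex body $K\subseteq\R^n$ is to draw a line through the current point and jump to a uniform point of the resulting chord. Hit-and-Run allows lines in every direction, while Coordinate Hit-and-Run (CHAR) allows only the $n$ axes. The restriction creates a new kind of bottleneck, since two large subsets of $K$ can be \emph{axis-disjoint}: no axis-parallel line meets both. The analyses of CHAR by Laddha and Vempala \cite{LV} and by Narayanan, Rajaraman and Srivastava \cite{NRS} rest on showing that such a pair must leave part of $K$ uncovered. The least possible ratio between the uncovered volume and the volume of the smaller set is the $\ell_0$ isoperimetric coefficient $\psi_K$.

Fernandez \cite{F1} found out how large this coefficient can be. His lower bound combines shaking with a theorem of Harper \cite{Harper}, and his upper bound splits the orthants around a coordinatewise median at random.
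\begin{quote}
For an axis-aligned cube $\cC$ and a measurable set $K\subseteq\R^n$ of finite positive volume,
\begin{equation}\label{eq:F}
\psi_\cC=\Theta(n^{-1/2}),\qquad \psi_K=O(n^{-1/2}).
\end{equation}
\end{quote}
Thus no set beats the cube by more than a constant factor. Later work has concentrated on lower bounds. Fernandez \cite{F2} showed that $\psi_K=\Omega(r/(n^2R))$ when the convex body $K$ lies between translates of $rQ$ and $RQ$ for an unconditional convex body $Q$. Kook and Vempala \cite{KV} bounded the spectral gaps of Hit-and-Run and CHAR in terms of the Poincar\'e constant and the inradius.

When every direction is allowed, any two points lie on a common line and the obstruction in \eqref{eq:F} disappears. We ask how many directions it takes to remove it. The arguments of \cite{F1} use the unique expansion of a point in a basis, and they do not extend to sets of more than $n$ directions.

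\begin{definition}
Let $D\subseteq\bS^{n-1}$ be a finite set of directions. Two sets are \emph{$D$-disjoint} if no line parallel to an element of $D$ meets both. For a measurable set $K$ of finite positive volume, put
\[
\psi_K(D):=\inf\frac{\vol(K\setminus(S_1\cup S_2))}{\min\{\vol(S_1),\vol(S_2)\}},
\]
where the infimum is over $D$-disjoint sets $S_1,S_2\subseteq K$ of positive volume.
\end{definition}

Our main result is that the best possible gain over \eqref{eq:F} is logarithmic in $|D|/n$.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,n_0>0$ such that for $n\ge n_0$ and $n\le N\le e^{c_0\sqrt n}$,
\[
\sup_{K,D}\psi_K(D)=\Theta\left(\frac{\log(eN/n)}{\sqrt n}\right),
\]
where $K$ ranges over convex bodies in $\R^n$ and $D$ over sets of $N$ directions.
\end{theorem}

So even if the body and the directions are designed together, the order $n^{-1/2}$ can be improved only when $N/n\to\infty$. The number of directions needed to keep the coefficient of some convex body bounded away from zero is $e^{\Theta(\sqrt n)}$. We know of no earlier determination of this supremum for $N>n$. The lower bound is built from the following example.

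\begin{theorem}\label{thm:ball}
Let $D$ consist of $M$ independent uniform directions, where $n\log^2n\le M\le ne^{\sqrt n}$. With probability $1-o(1)$, the Euclidean unit ball $B$ satisfies $\psi_B(D)=\Omega(\log(M/n)/\sqrt n)$.
\end{theorem}

A notable feature of \eqref{eq:F} is that it does not require convexity. We recover this feature for directions with the restricted isometry property of Cand\`es and Tao \cite{CT}, in the following weak form.

\begin{definition}\label{def:regular}
For an integer $m\le n$, we call $D$ \emph{$m$-regular} if its elements can be rescaled to vectors $w_1,\dots,w_N$ such that $\frac12|c|\le|\sum_jc_jw_j|\le2|c|$ whenever $c\in\R^N$ has at most $m$ nonzero entries.
\end{definition}

\begin{theorem}\label{thm:meas}
There is an absolute constant $C$ such that if $D$ is $m$-regular and $m\ge C\sqrt n$, then $\psi_K(D)\le C\sqrt n/m$ for every measurable $K\subseteq\R^n$ of finite positive volume.
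\end{theorem}

The axes are $n$-regular, so for large $n$ this contains the upper bound in \eqref{eq:F}. We can now describe the effect of adding random directions to the axes.

\begin{corollary}\label{cor:random}
Let $D$ consist of the $n$ axes and $M$ independent uniform directions. Suppose that $N:=n+M\le e^{c_0\sqrt n}$, where $c_0>0$ is a small absolute constant. The following hold with probability $1-o(1)$.
\begin{enumerate}
\item Every measurable $K$ of finite positive volume has $\psi_K(D)=O(\log(eN/n)/\sqrt n)$.
\item If $M\ge n\log^2n$, then $\psi_B(D)=\Theta(\log(eN/n)/\sqrt n)$.
\item If $\log N\le n^{1/3}$, then $\psi_\cC(D)=\Theta(n^{-1/2})$.
\end{enumerate}
\end{corollary}

Both parts of \eqref{eq:F} therefore survive the addition of $O(n)$ random directions. After $n\log^2n$ have been added, the ball is optimal among measurable sets up to a constant factor, and the cube no longer is.

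Section \ref{sec:prelim} fixes notation and states the results that we quote. Section \ref{sec:upper} proves the upper bound in Theorem \ref{thm:main}. Section \ref{sec:lower} proves Theorem \ref{thm:ball} and the lower bound in Theorem \ref{thm:main}. Section \ref{sec:meas} proves Theorem \ref{thm:meas} and Corollary \ref{cor:random}. Three supporting lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

Measurable means Borel, logarithms are natural, and $|x|$ is the Euclidean norm. The constants $c,C>0$ are absolute and may change between occurrences, as may those implicit in $O,\Omega,\Theta$. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in the other parameters. We take $n$ to be sufficiently large. Given $K$, we write $\mu:=\vol(\cdot)/\vol(K)$ and let $X,Y$ be independent uniform points of $K$. The uniform probability measure on $\bS^{n-1}$ is $\sigma$.

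With the convention $\inf\emptyset=\infty$, the coefficient $\psi_K(D)$ is nondecreasing in $D$. It is unchanged if we translate $K$, or apply one invertible linear map to both $K$ and the directions. It vanishes if $D$ does not span $\R^n$, so in upper bounds we assume that $D$ spans.

\begin{definition}
A \emph{$k$-flat} is a linear subspace spanned by at most $k$ elements of $D$. The \emph{$\ell_0$ distance} $d(x,y)$ is the least $k$ for which $x-y$ lies in a $k$-flat. We write $r_k(x)$ for the Euclidean distance from $x$ to the nearest $k$-flat.
\end{definition}

The function $d$ is a lower semicontinuous metric. Two sets are $D$-disjoint exactly when their $\ell_0$ distance is at least $2$.

We quote three results. The first is the solution of the slicing problem by Klartag and Lehec \cite{KL}, which builds on a bound of Guan \cite{Guan}.

\begin{theorem}\label{thm:slicing}
There is an absolute constant $C_0$ such that $\vol(K)\ge(C_0\sqrt n)^{-n}$ for every convex body $K\subseteq\R^n$ whose uniform distribution has covariance matrix $I/n$.
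\end{theorem}

The second is the rearrangement inequality of Baernstein and Taylor \cite{BT}. It extends from bounded to unbounded kernels by monotone convergence.

\begin{theorem}\label{thm:BT}
Let $k:[-1,1]\to[0,\infty]$ be nondecreasing. Then $\int_A\int_Uk(\ip xy)\,d\sigma(x)\,d\sigma(y)$ does not decrease when $A,U\subseteq\bS^{n-1}$ are replaced by concentric caps of the same measures.
\end{theorem}

The third is a special case of the matrix Chernoff bound \cite[Theorem 1.1]{Tropp}.

\begin{theorem}\label{thm:chernoff}
Let $Z_1,\dots,Z_M$ be independent symmetric $q\times q$ random matrices with $0\preceq Z_i\preceq2I$ and $\bE Z_i=\lambda I$. For $0<\eta\le1$,
\[
\bP\Big[\big\|\tfrac1M\textstyle\sum_iZ_i-\lambda I\big\|_{\mathrm{op}}>\eta\lambda\Big]\le2q\exp(-\eta^2M\lambda/6).
\]
\end{theorem}

\section{Upper bound for convex bodies}\label{sec:upper}

\subsection{From a stable map to a separator}

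In \cite{F1} each point is sent to a vector of signs, and these vectors are split by a random plane. We keep the random splitting but ask less of the map: it only has to send points that are close in $\ell_0$ to nearby vectors. A McShane-type extension \cite{McShane} then produces a function that changes little under every single move.

\begin{lemma}\label{lem:round}
Let $K$ be measurable of finite positive volume, let $G\subseteq K$ and $\Phi:G\to B$ be measurable, and let $\delta,m>0$ satisfy $\delta m\ge16\sqrt n$. Suppose that
\begin{enumerate}
\item[(a)] $|\Phi(x)-\Phi(y)|\le\delta$ whenever $x,y\in G$ and $d(x,y)\le m$;
\item[(b)] $\bP[X,Y\in G\text{ and }|\Phi(X)-\Phi(Y)|\ge10\delta]>1/4$.
\end{enumerate}
Then $\psi_K(D)\le C\sqrt n/(\delta m)$.
\end{lemma}

\begin{proof}
By Lusin's theorem we may shrink $G$, keeping (b), so that $G$ is compact and $\Phi$ is continuous. Put $\Lambda:=4\sqrt n/m$. For $g,x\in\R^n$ define
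\[
h_g(x):=\max_{y\in G}\big[\ip g{\Phi(y)}-\Lambda d(x,y)\big],\qquad F_g(x):=\tfrac12\big(h_g(x)-h_{-g}(x)\big).
\]
The function $h_g(x)$ is upper semicontinuous in $(g,x)$, hence measurable. Each $F_g$ is $\Lambda$-Lipschitz with respect to $d$ on all of $\R^n$.

For $x\in G$ let
\[
p_x(g):=\max_{y\in G,\ d(x,y)\le m}\big[\ip g{\Phi(y)-\Phi(x)}-\Lambda d(x,y)\big],\qquad e_x(g):=\tfrac12\big(p_x(g)-p_x(-g)\big).
\]
The function $e_x$ is odd, and by (a) it is $\delta$-Lipschitz. If $|g|\le2\sqrt n$, the bracket in the definition of $p_x$ is negative when $d(x,y)>m$ and zero when $y=x$. The restriction on $d(x,y)$ is then redundant, so
\[
F_g(x)=\ip g{\Phi(x)}+e_x(g)\qquad(x\in G,\ |g|\le2\sqrt n).
\]

Let $g$ be a standard Gaussian vector, and fix $x,y\in G$ with $|\Phi(x)-\Phi(y)|\ge10\delta$. With probability at least $0.6$ we have $|\ip g{\Phi(x)-\Phi(y)}|\ge5\delta$. The Gaussian Poincar\'e inequality gives $\bE(e_x-e_y)^2\le4\delta^2$, so $\bP[|e_x-e_y|>4\delta]\le1/4$. Also $\bP[|g|>2\sqrt n]\le1/4$. Hence $|F_g(x)-F_g(y)|\ge\delta$ with probability at least $1/10$. By (b) and Fubini's theorem, some fixed $g$ satisfies
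\[
\bP\big[|F_g(X)-F_g(Y)|\ge\delta\big]\ge1/40.
\]
Subtracting a median from $F_g$, and changing sign if necessary, we obtain a $\Lambda$-Lipschitz function $F$ with $\bP[F(X)\le0]\ge1/2$ and $\bP[F(X)\ge\delta/2]\ge1/160$.

The interval $(0,\delta/2)$ contains $q:=\lfloor\delta/(4\Lambda)\rfloor\ge\delta/(8\Lambda)$ disjoint open intervals of length $2\Lambda$. One of them, say $(t,t+2\Lambda)$, contains $F(X)$ with probability at most $1/q$. The sets $K\cap\{F\le t\}$ and $K\cap\{F\ge t+2\Lambda\}$ are $D$-disjoint, so $\psi_K(D)\le160/q\le5120\sqrt n/(\delta m)$.
\end{proof}

\subsection{The residual of a sparse approximation}

For a convex body we take $\Phi(x)$ to be a multiple of the residual of $x$ after projection onto its nearest $k$-flat. This residual is stable if passing from $k$ to $3k$ directions barely improves the approximation. We find such a $k$ by an energy increment, as in proofs of regularity lemmas \cite{FK}.

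Write $L:=\log(eN/n)$ and $k_*:=\lfloor n/(4L)\rfloor$, and note that $L\le c_0\sqrt n$ in the range of Theorem \ref{thm:main}. After an affine map, $X$ has mean zero and covariance $I/n$. In particular $\bE|X|^2=1$.

\begin{lemma}\label{lem:smallball}
There is an absolute constant $\rho\in(0,1)$ such that
\[
\bP\big[|X-Y|\le8\text{ and }r_{k_*}(X-Y)\le\rho\big]\le e^{-n}.
\]
\end{lemma}

\begin{proof}
By Theorem \ref{thm:slicing}, the density of $X-Y$ is at most $(C_0\sqrt n)^n$. Let $E$ be a $k_*$-flat, of dimension $j\le n/2$. The points of norm at most $8$ within distance $\rho$ of $E$ lie in the ellipsoid
\[
\big\{z:|\Proj_Ez|^2/64+|\Proj_{E^\perp}z|^2/\rho^2\le2\big\}.
\]
Its volume is $2^{n/2}8^j\rho^{n-j}\vol(B)\le(16\rho)^{n/2}(2\pi e/n)^{n/2}$. It therefore contains $X-Y$ with probability at most $(32\pi eC_0^2\rho)^{n/2}$, which is at most $e^{-2n}$ for a small absolute $\rho$. The number of $k_*$-flats is at most
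\[
(eN/k_*)^{k_*}\le\exp\Big(\frac n{4L}\big(L+\log(4L)\big)\Big)\le e^n,
\]
and a union bound finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Let $J:=\lceil(80/\rho)^2\rceil$ and $\delta:=2/\sqrt J$, both absolute constants. For $0\le i\le J$ put $k_i:=3^i\lfloor3^{-J}k_*\rfloor$, so that $cn/L\le k_i\le k_*$. The numbers $\bE r_{k_i}(X)^2$ are nonincreasing and lie in $[0,1]$. Hence some $k=k_i$ with $i<J$ satisfies
\[
\bE\big[r_k(X)^2-r_{3k}(X)^2\big]\le1/J.
\]
By Markov's inequality, the set
\[
G:=\big\{x\in K:|x|\le4,\ r_k(x)^2-r_{3k}(x)^2\le16/J\big\}
\]
has $\mu(G)\ge7/8$. Let $E_x$ be the $k$-flat nearest to $x$, with ties broken by a fixed order. Set $u(x):=x-\Proj_{E_x}x$ and $\Phi:=u/4$, so that $\Phi$ maps $G$ into $B$. We check the hypotheses of Lemma \ref{lem:round} with $m=k$.

Suppose that $x,y\in G$ and that $x-y$ lies in a $k$-flat $E$. Then $u(x)-u(y)$ lies in the $3k$-flat $W:=E+E_x+E_y$. Since $u(x)$ and $x$ have the same projection onto $W^\perp$,
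\[
|\Proj_Wu(x)|^2=r_k(x)^2-|\Proj_{W^\perp}x|^2\le r_k(x)^2-r_{3k}(x)^2\le16/J.
\]
The same bound holds for $y$. Thus $|u(x)-u(y)|=|\Proj_W(u(x)-u(y))|\le8/\sqrt J$, which is (a).

Next, $u(X)-u(Y)$ differs from $X-Y$ by an element of a $2k$-flat, and $2k\le k_*$. Therefore $|u(X)-u(Y)|\ge r_{k_*}(X-Y)$. By Lemma \ref{lem:smallball}, with probability at least $3/4-e^{-n}$ we have $X,Y\in G$ and $|\Phi(X)-\Phi(Y)|>\rho/4\ge10\delta$. This is (b).

Finally $\delta k\ge cn/L\ge16\sqrt n$ when $c_0$ is small enough. Lemma \ref{lem:round} gives $\psi_K(D)\le CL/\sqrt n$.
\end{proof}

\section{Lower bounds for the ball and its products}\label{sec:lower}

\subsection{Proof strategy}

Until Section \ref{sec:product} we take $K=B$, and norms and inner products of functions refer to $\mu$. The reflection $R_vx:=x-2\ip xvv$ preserves $B$ and moves each point parallel to $v$. We let it act on functions by composition and define
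\[
R_D:=\frac1M\sum_{v\in D}R_v,\qquad R:=\int R_v\,d\sigma(v),
\]
\[
\cE_D(f,g):=\ip{f-R_Df}g,\qquad\cE(f,g):=\ip{f-Rf}g.
\]
Both operators are self-adjoint contractions that act on each sphere about the origin separately.

A uniformly random reflection carries a point a distance $\lambda/n$ away from the center of a cap with probability at least $ce^{-4\lambda}$. This is the source of the logarithm, and rearrangement extends the resulting estimate from caps to all sets. To use it we must replace $R_D$ by $R$. We can compare these operators only on spherical harmonics of bounded degree, so we first smooth our sets in a way that keeps them separated under the reflections from $D$.

Set
\[
\kappa:=M/n,\qquad\eta:=\kappa^{-1/8},\qquad\ell:=M^6.
\]
Let $\cH_j$ be the space of spherical harmonics of degree $j$. Let $V_\ell\subseteq L^2(B)$ consist of the functions $f$ with $f(r\,\cdot)\in\bigoplus_{j\le\ell}\cH_j$ for almost every $r\in(0,1)$.

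\begin{lemma}\label{lem:good}
Under the hypotheses of Theorem \ref{thm:ball}, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(P1)] For every $\theta\in\bS^{n-1}$, at least half of the $v\in D$ satisfy $|\ip\theta v|\ge1/(4\sqrt n)$.
\item[(P2)] For all $f,g\in V_\ell$ we have $|\cE(f,g)-\cE_D(f,g)|\le\eta\sqrt{\cE(f,f)\cE(g,g)}$.
\end{enumerate}
\end{lemma}

Fix a set $D$ with these properties, and $D$-disjoint sets $S_1,S_2\subseteq B$ with $0<\mu(S_1)\le\mu(S_2)$. Put
\[
S_3:=B\setminus(S_1\cup S_2),\qquad U:=S_1\cup S_3,\qquad a:=\mu(S_1),\qquad b:=\mu(S_3)+a/n.
\]
Every chord of $B$ that has direction in $D$ and meets $S_1$ lies in $U$. Since $\log\kappa\le\sqrt n$, there is nothing to prove if $\mu(S_3)>a$. We therefore assume that $\mu(S_3)\le a$, so that $\mu(U)\le2a$ and $b\le2a$.

\begin{lemma}\label{lem:smooth}
There are sets $A\subseteq S_1$ and $A'\subseteq U'\subseteq B$, and a Lipschitz function $\varphi$ on $\R^n$, such that:
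\begin{enumerate}
\item $a/2\le\mu(A)\le1/2$ and $\mu(U\setminus A)\le b$;
\item $\one_{A'}\le\varphi\le\one_{U'}$ and $\mu(A'\triangle A)+\mu(U'\triangle A)\le Cb$;
\item $R_v\varphi$ vanishes outside $U'$ for every $v\in D$;
\item $\|\nabla\varphi\|_2\le4n^{7/2}\sqrt a$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:transfer}
These sets satisfy $\int_{B\setminus U'}R\one_{A'}\,d\mu\le C\eta b$.
\end{lemma}

\begin{lemma}\label{lem:sphere}
If $0<\lambda\le\sqrt n$ and $E\subseteq F\subseteq\bS^{n-1}$ are measurable, then
\[
\frac{c\lambda}{\sqrt n}\min\{\sigma(E),1-\sigma(F)\}\le\sigma(F\setminus E)+e^{4\lambda}\int_{F^c}R\one_E\,d\sigma.
\]
\end{lemma}

Reflections do not change $|x|$, so one more estimate is needed. Let $\bar f$ be the average of $f$ over spheres about the origin, and let $P_vf$ be its average over chords parallel to $v$. Both operations are orthogonal projections in $L^2(B)$.

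\begin{lemma}\label{lem:radial}
For every $f\in L^2(B)$ and $v\in\bS^{n-1}$, we have $\Var f\le7\|f-\bar f\|_2^2+6\|f-P_vf\|_2^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
Take $\lambda:=(\log\kappa)/32$, so that $e^{4\lambda}\eta=1$ and $\lambda\le\sqrt n$. Let $\alpha\le\beta$ be the spherical averages of $\one_{A'}$ and $\one_{U'}$. Apply Lemma \ref{lem:sphere} on each sphere and integrate over the radius. Lemmas \ref{lem:smooth} and \ref{lem:transfer} give
\[
\frac{c\lambda}{\sqrt n}\int_B\min\{\alpha,1-\beta\}\,d\mu\le\mu(U'\setminus A')+Ce^{4\lambda}\eta b\le Cb.
\]
Since $\alpha(1-\alpha)\le\min\{\alpha,1-\beta\}+(\beta-\alpha)$, we obtain
\[
\|\one_{A'}-\alpha\|_2^2=\int_B\alpha(1-\alpha)\,d\mu\le Cb\sqrt n/\lambda.
\]
Let $f:=\one_A$. As $\alpha$ is radial and $\mu(A'\triangle A)\le Cb$, it follows that $\|f-\bar f\|_2^2\le\|f-\alpha\|_2^2\le Cb\sqrt n/\lambda$.

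For any $v\in D$, the function $P_vf$ takes values in $[0,1]$ and vanishes outside $U$. Hence
\[
\|f-P_vf\|_2^2=\int_{B\setminus A}P_vf\,d\mu\le\mu(U\setminus A)\le b.
\]
Lemma \ref{lem:radial} now yields $a/4\le\Var f\le Cb\sqrt n/\lambda$. By the definition of $b$, for large $n$,
\[
\frac{\mu(S_3)}a\ge\frac{c\lambda}{\sqrt n}-\frac1n=\Omega\Big(\frac{\log\kappa}{\sqrt n}\Big).\qedhere
\]
\end{proof}

Lemmas \ref{lem:good} and \ref{lem:radial} are proved in the appendix, and the other three below.

\subsection{Proof of Lemma \ref{lem:smooth}: Smoothing}

We first remove a thin shell. Let $\gamma:=n^{-3}$ and $A:=\{x\in S_1:|x|^2\le1-\gamma\}$. For $v\in D$ let
\[
Z_v:=\big\{x\in S_1\setminus A:|\ip xv|\ge1/(8\sqrt n)\big\}.
\]
A chord parallel to $v$ that meets $Z_v$ lies in $U$ and has half-length $H\ge1/(8\sqrt n)$. The proportion of this chord in the shell $\{|x|^2>1-\gamma\}$ is $1-\sqrt{1-\gamma/H^2}\le64n\gamma$. Fubini's theorem gives $\mu(Z_v)\le64n\gamma\,\mu(U)$. Every point of $S_1\setminus A$ has norm at least $1/2$, so by (P1) it lies in at least half of the sets $Z_v$. Thus $\mu(S_1\setminus A)\le256a/n^2\le a/n$, which proves part 1.

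By Plancherel's theorem there is a finite measure $\nu$, with density proportional to $|\widehat{\one_A}|^2$, such that $\mu(A\cap(A+z))=\int\cos\ip\xi z\,d\nu(\xi)$ for all $z$. If $v\in D$ and $0\le t\le\gamma/2$, then $A+tv$ lies in $B$ and hence in $U$. Therefore
\[
\int\big(1-\cos(t\ip\xi v)\big)\,d\nu(\xi)=\mu\big((A+tv)\setminus A\big)\le b.
\]
Average over $t$, using $1-(\sin u)/u\ge c\min\{1,u^2\}$, and then over $v$, using (P1). With $s:=\gamma/\sqrt n=n^{-7/2}$, this gives $\int\min\{1,s^2|\xi|^2\}\,d\nu\le Cb$. Let $T$ be convolution with the centered Gaussian of covariance $s^2I$. Taking norms over all of $\R^n$,
\begin{equation}\label{eq:smooth}
\|T\one_A-\one_A\|_1=2\ip{\one_A}{\one_A-T\one_A}=2\int\big(1-e^{-s^2|\xi|^2/2}\big)\,d\nu\le Cb.
\end{equation}
Since $\mu(U\setminus A)\le b$, we also have $\|T\one_U-\one_A\|_1\le Cb$. Define
\[
A':=\{T\one_A\ge3/4\},\qquad U':=\{T\one_U>1/2\},\qquad\varphi:=\min\{1,(4T\one_A-2)_+\}.
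\]
A point outside $B$ is separated from $U$ by a hyperplane, so $U'\subseteq B$. Clearly $\one_{A'}\le\varphi\le\one_{U'}$. The rest of part 2 follows from the two $L^1$ bounds above and the pointwise inequalities
\[
|\one_{A'}-\one_A|\le4|T\one_A-\one_A|,\qquad|\one_{U'}-\one_A|\le2|T\one_U-\one_A|.
\]

For $v\in D$ we have $R_vA\subseteq U$, and $T$ commutes with $R_v$. If $\varphi(R_vx)>0$, then
\[
1/2<T\one_A(R_vx)=T\one_{R_vA}(x)\le T\one_U(x),
\]
so $x\in U'$. This is part 3. Finally, Plancherel's theorem gives $\|\nabla\varphi\|_2\le4\|\nabla T\one_A\|_2\le4\sqrt a/s$, which is part 4.\qed

\subsection{Proof of Lemma \ref{lem:transfer}: Passing to all directions}

Put $g:=\one_{U'}$. The function $\varphi$ vanishes outside $U'$, and $R$ and $R_D$ preserve integrals. By parts 2 and 3 of Lemma \ref{lem:smooth},
\[
\cE(\varphi,g)=\int_{B\setminus U'}R\varphi\,d\mu\ge\int_{B\setminus U'}R\one_{A'}\,d\mu,\qquad\cE_D(\varphi,g)=\int_{B\setminus U'}R_D\varphi\,d\mu=0.
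\]
It suffices to bound $(\cE-\cE_D)(\varphi,g)$. Write $\varphi=\varphi_0+\varphi_1$ and $g=g_0+g_1$, with $\varphi_0,g_0\in V_\ell$ and $\varphi_1,g_1\in V_\ell^\perp$. Reflections preserve both subspaces, so neither form has cross terms.

\emph{Low degrees.} We have $\cE_D(\one_A,\one_A)=\frac1M\sum_v\mu(R_vA\setminus A)\le b$. Both $\varphi$ and $g$ are within $C\sqrt b$ of $\one_A$ in $L^2$, and $0\le\cE_D(f,f)\le2\|f\|_2^2$ for all $f$. Hence $\cE_D(\varphi,\varphi)$ and $\cE_D(g,g)$ are at most $Cb$. Since $\eta\le1/2$, property (P2) gives
\[
\cE(\varphi_0,\varphi_0)\le2\cE_D(\varphi_0,\varphi_0)\le2\cE_D(\varphi,\varphi)\le Cb,
\]
and likewise for $g_0$. A second use of (P2) gives $|(\cE-\cE_D)(\varphi_0,g_0)|\le C\eta b$.

\emph{High degrees.} The spherical Laplacian acts on $\cH_j$ as $-j(j+n-2)$, and all our spheres have radius at most $1$. So $\|\varphi_1\|_2\le\|\nabla\varphi\|_2/\ell$. As $\|g_1\|_2^2\le\mu(U')\le Ca$ and $M\ge n$,
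\[
|(\cE-\cE_D)(\varphi_1,g_1)|\le2\|\varphi_1\|_2\|g_1\|_2\le\frac{Cn^{7/2}a}{M^6}\le\frac{Ca}{nM}\le C\eta b.
\]
Adding the two bounds proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:sphere}: An isoperimetric inequality for reflections}

We begin by computing the kernel of $R$. Fix $x\in\bS^{n-1}$ and let $v$ be uniform. The angle between $x$ and $R_vx$ is $2\omega$, where $\omega:=\arcsin|\ip xv|$ has density proportional to $\cos^{n-2}\omega$. For a uniform point $y$, half the angle between $x$ and $y$ has density proportional to $(\sin\omega\cos\omega)^{n-2}$. Both laws are invariant under the rotations that fix $x$. So the density of $R_vx$ with respect to $\sigma$ is proportional to $(2\sin\omega)^{2-n}=|x-y|^{2-n}$. This Newtonian kernel has integral $1$, and therefore
\begin{equation}\label{eq:kernel}
Rf(x)=\int|x-y|^{2-n}f(y)\,d\sigma(y).
\end{equation}

Now $\int_{F^c}R\one_E\,d\sigma=\sigma(E)-\int_FR\one_E\,d\sigma$. By Theorem \ref{thm:BT} we may assume that $E$ and $F$ are caps with a common center $e$ and angular radii $r\le r'$. The claim is symmetric in $E$ and $F^c$, so we may also assume that $\sigma(E)\le1-\sigma(F)$. Then $r\le\pi/2$.

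Let $m(u)$ be the measure of a cap of radius $u$, with $m(u)=0$ for $u\le0$. It is the distribution function of the log-concave density proportional to $\sin^{n-2}u$ on $(0,\pi)$, so it is log-concave. For $0<u\le u_0:=\pi/2+n^{-1/2}$ this gives $m'(u)/m(u)\ge m'(u_0)\ge c\sqrt n$. With $t:=\lambda/n\le n^{-1/2}$, we deduce that
\begin{equation}\label{eq:band}
\min\{m(r+t)-m(r),\ m(r)-m(r-t)\}\ge ct\sqrt n\,m(r)=\frac{c\lambda}{\sqrt n}\,\sigma(E).
\end{equation}
If $r'\ge r+t$, the lemma follows at once.

Suppose that $r'<r+t$. Let $x\in E$ make an angle $u\ge r-t$ with $e$. Write $e=x\cos u+z\sin u$ with $z$ a unit vector orthogonal to $x$, and put $p:=\ip xv$ and $q:=\ip zv$. If $p,q\ge\sqrt t$, then
\[
\ip e{R_vx}=(1-2p^2)\cos u-2pq\sin u\le(1-2t)\cos u-2t\sin u\le\cos(u+2t).
\]
Since $u+2t>r'$, this puts $R_vx$ outside $F$.

The law of $(p,q)$ is rotation invariant, and $\bP[p^2+q^2\ge4t]=(1-4t)^{(n-2)/2}\ge e^{-4\lambda}$ because $t\le1/8$. If in addition the argument of $(p,q)$ lies in $[\pi/6,\pi/3]$, then $p,q\ge\sqrt t$. Thus $R\one_{F^c}(x)\ge e^{-4\lambda}/12$. Integrating over all such $x$ and using \eqref{eq:band},
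\[
e^{4\lambda}\int_{F^c}R\one_E\,d\sigma=e^{4\lambda}\int_ER\one_{F^c}\,d\sigma\ge\frac{c\lambda}{\sqrt n}\,\sigma(E),
\]
as required.\qed

\subsection{Products of balls}\label{sec:product}

Theorem \ref{thm:ball} does not cover $N<n\log^2n$. To reach every $N$ we use a product of balls of dimension about $\log^2(N/n)$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:tensor}
Let $0<h\le1$, and let $K_i\subseteq\R^{n_i}$, $1\le i\le p$, be convex bodies with $\psi_{K_i}(D_i)\ge h$. Let $K:=K_1\times\dots\times K_p$, and let $D$ be the union of the sets $D_i$, each placed in its own factor. Then $\psi_K(D)\ge h^2/(200\sqrt p)$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
Apply Theorem \ref{thm:ball} in dimension $j$ with $M=\lfloor je^{\sqrt j}\rfloor$. We obtain absolute constants $j_0\ge1$ and $h\in(0,1]$ such that, for every $j\ge j_0$, the $j$-dimensional ball has coefficient at least $h$ for some set of at most $je^{\sqrt j}$ directions.

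Let $k:=\lfloor\frac12\log^2(N/n)\rfloor$. We may assume that $c_0\le1$, so that $k\le n$. If $k<j_0$, then $\log(eN/n)=O(1)$. By \eqref{eq:F}, the cube then gives the required bound for any $D$ containing the axes.

If $k\ge j_0$, write $n=n_1+\dots+n_p$ with $k\le n_i<2k$, so that $p\le n/k$. Take the product of the balls of dimensions $n_i$, with their sets of directions. The number of directions is at most $ne^{\sqrt{2k}}\le N$, and we add arbitrary ones to reach $N$. Lemma \ref{lem:tensor} gives
\[
\psi_K(D)\ge c\sqrt{k/n}=\Omega\big(\log(eN/n)/\sqrt n\big).\qedhere
\]
\end{proof}

\section{Upper bounds for measurable sets}\label{sec:meas}

\subsection{A substitute for the sign vector}

A measurable set can lie arbitrarily close to a union of low-dimensional flats, so Lemma \ref{lem:smallball} is not available. For the axes, the vector of signs used in \cite{F1} avoids this difficulty because it ignores the sizes of the coordinates. For regular $D$ we use the dual solution of the square-root Lasso \cite{BCW} in its place. A median with respect to the associated norm replaces the coordinatewise median.

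Let $w_1,\dots,w_N$ be as in Definition \ref{def:regular}, and write $Wc:=\sum_jc_jw_j$. Put $\tau:=4/\sqrt m$ and
\[
Z:=\{\theta\in B:|\ip\theta{w_j}|\le\tau\text{ for all }j\},\qquad h(x):=\max_{\theta\in Z}\ip\theta x.
\]
Then $h$ is a norm, and wherever it is differentiable $\nabla h(x)$ is the maximizer. Let $\Omega$ be the set of points of differentiability that lie in no $\lfloor m/4\rfloor$-flat. It is measurable and has a null complement.

\begin{lemma}\label{lem:sign}
We have $|\nabla h(x)|=1$ for $x\in\Omega$. With $\eps:=3200^{-2}$, we also have $|\nabla h(x)-\nabla h(x')|\le1/10$ whenever $x,x'\in\Omega$ and $d(x,x')\le\eps m$.
\end{lemma}

\begin{proof}
Let $\theta:=\nabla h(x)$, and call $j$ active if $|\ip\theta{w_j}|=\tau$. By regularity, $\sum_{j\in I}\ip\theta{w_j}^2\le4$ whenever $|I|\le m$. Hence at most $4/\tau^2=m/4$ indices are active. The origin satisfies all constraints of $Z$ strictly, so the optimality conditions give
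\begin{equation}\label{eq:KKT}
x=\rho\theta+Wb,\qquad\rho\ge0,\qquad b_j\ip\theta{w_j}=\tau|b_j|\text{ for all }j,
\end{equation}
where $b$ is supported on the active indices and $\rho=0$ unless $|\theta|=1$. Since $x$ lies in no $\lfloor m/4\rfloor$-flat, we have $\rho>0$, and so $|\theta|=1$.

Write $x'=\rho'\theta'+Wb'$ in the same way. Write also $x'-x=Wa$, where $a$ is supported on a set $I$ of size at most $\eps m$. Then
\[
\rho\theta-\rho'\theta'=Wz,\qquad z:=b'-b-a.
\]
The vector $z$ has at most $m$ nonzero entries, so $|z|\le2|Wz|\le2(\rho+\rho')$. For $j\notin I$, \eqref{eq:KKT} shows that
\[
z_j\ip{w_j}{\theta-\theta'}=\big(b_j'\ip{w_j}\theta-\tau|b_j'|\big)+\big(b_j\ip{w_j}{\theta'}-\tau|b_j|\big)\le0.
\]
As $\theta$ and $\theta'$ are unit vectors, it follows that
\[
\frac{\rho+\rho'}2|\theta-\theta'|^2=\ip{Wz}{\theta-\theta'}\le2\tau\sum_{j\in I}|z_j|\le2\tau\sqrt{\eps m}\,|z|\le16\sqrt\eps\,(\rho+\rho').
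\]
Thus $|\theta-\theta'|^2\le32\sqrt\eps=1/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meas}]
Let $\Psi(y):=\bE[h(X-y)-h(X)]$. The integrand is at most $h(y)$ in absolute value, so $\Psi$ is finite and continuous. By dominated convergence, $\Psi(y)/h(y)\to1$ as $|y|\to\infty$. Hence $\Psi$ has a minimizer $y_0$. The function $h$ is Lipschitz and $X$ has a density, so we may differentiate under the expectation to obtain $\bE\nabla h(X-y_0)=0$.

Set $G:=K\cap(y_0+\Omega)$ and $\Phi(x):=\nabla h(x-y_0)$. Then $\mu(G)=1$, and $\Phi(X)$ is a unit vector with mean zero. The variable $|\Phi(X)-\Phi(Y)|^2$ has mean $2$ and is at most $4$, so it is at least $1$ with probability at least $1/3$. By Lemma \ref{lem:sign}, we may apply Lemma \ref{lem:round} with $\delta=1/10$ and with $\eps m$ in place of $m$.
\end{proof}

\subsection{Adding random directions to the axes}

\begin{proof}[Proof of Corollary \ref{cor:random}]
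For part 1 we verify regularity by the usual net argument \cite{BDDW}. Represent the axes by unit vectors and the random directions by independent $N(0,I/n)$ vectors. For a fixed unit vector $z\in\R^N$, the variable $|Wz|$ has second moment $1$ and is an $n^{-1/2}$-Lipschitz function of a standard Gaussian vector. It therefore lies in $[0.9,1.1]$ except with probability $2e^{-cn}$.

For each support of size $m$, take a $1/10$-net of the unit vectors with that support. These nets have at most $(21eN/m)^m$ points in total. This is at most $e^{cn/2}$ for $m=\lfloor c'n/\log(eN/n)\rfloor$, where $c'$ is a small absolute constant. So with probability $1-o(1)$ we have $|Wz|\in[0.9,1.1]$ on all the nets. On each support the operator norm of $W$ is then at most $1.1/0.9\le2$, and $|Wz|\ge0.9-0.2$ for every unit vector $z$. Thus $D$ is $m$-regular, and Theorem \ref{thm:meas} applies when $c_0$ is small.

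Part 2 follows from part 1, Theorem \ref{thm:ball} and monotonicity in $D$.

The lower bound in part 3 follows from \eqref{eq:F} and monotonicity. For the upper bound, take $\cC=[0,1]^n$ and $s(x):=\sum_ix_i$. By concentration on the sphere, with probability $1-o(1)$ every random direction $v$ satisfies $\|v\|_1\ge\sqrt n/2$ and $|s(v)|\le2\sqrt{\log N}$. For $t:=4(\log N)/\sqrt n$ we then have
\[
\vol\big(\cC\cap(\cC\pm tv)\big)=\prod_i(1-t|v_i|)_+\le e^{-t\|v\|_1}\le N^{-2}.
\]
Delete all these intersections from $\cC$, which costs volume at most $2/N$. From a remaining point, a move inside $\cC$ along a random direction has length less than $t$. It changes $s$ by at most $8(\log N)^{3/2}/\sqrt n\le8$. A move along an axis changes $s$ by at most $1$. Hence the remaining points with $s<n/2-4$ are $D$-disjoint from those with $s>n/2+4$. By the Berry--Esseen theorem, each of these sets has volume $1/2-O(n^{-1/2})$.
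\end{proof}

\section{Closing remarks and open questions}

Theorem \ref{thm:main} identifies the order of the largest coefficient that $N$ directions can give a convex body, from $N=n$ up to the point where that coefficient is of constant order. Two questions are left open by our arguments.
\begin{enumerate}
\item Our upper bounds assume either that $K$ is convex or that $D$ is regular. Each assumption is used only to construct the map required by Lemma \ref{lem:round}.
\begin{problem}
In the range of Theorem \ref{thm:main}, does $\psi_K(D)=O(\log(eN/n)/\sqrt n)$ hold for all measurable sets $K$ and all sets $D$ of $N$ directions?
\end{problem}
\item Does Theorem \ref{thm:ball} hold as soon as $M\ge Cn$? Our restriction $M\ge n\log^2n$ comes from the union bounds in Lemma \ref{lem:good}. For smaller $M$, part 1 of Corollary \ref{cor:random} is within a factor $O(\log\log n)$ of the coefficient of the cube.
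\end{enumerate}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:good}}

For fixed $\theta$ and uniform $v$, the density of $\ip\theta v$ is at most $\sqrt{n/(2\pi)}$. So $|\ip\theta v|\ge1/(2\sqrt n)$ with probability at least $0.6$. By Hoeffding's inequality this holds for at least half of $D$, except with probability $e^{-M/50}$. The sphere has a $1/(4\sqrt n)$-net of size at most $(12\sqrt n)^n=e^{o(M)}$, and a union bound over this net gives (P1).

For (P2) we apply matrix concentration in each degree separately, as in the proof of the Alon--Roichman theorem by Landau and Russell \cite{LR}. By the classical Gegenbauer expansion of the Newtonian kernel, the operator \eqref{eq:kernel} acts on $\cH_j$ as the scalar $(n-2)/(n+2j-2)$. Write $j':=\min\{j,n\}$. On $\cH_j$ we thus have $0\preceq I-R_v\preceq2I$ and $\bE(I-R_v)=\lambda_jI$, where
\[
\lambda_j=\frac{2j}{n+2j-2}\ge\frac{j'}{2n},\qquad\dim\cH_j\le\binom{n+j-1}j\le(n+j)^{j'}.
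\]
Since $\kappa\ge\log^2n$, we have $\log M\le2\sqrt\kappa$, and so $\log(n+\ell)\le14\sqrt\kappa$. By Theorem \ref{thm:chernoff}, for $1\le j\le\ell$ the norm of $R_D-R$ on $\cH_j$ exceeds $\eta\lambda_j$ with probability at most
\[
2\exp\big(j'(14\sqrt\kappa-\kappa^{3/4}/12)\big)\le2\exp(-\kappa^{3/4}/24).
\]
There are $\ell\le e^{12\sqrt\kappa}$ such degrees, so the total failure probability is $o(1)$. On $\cH_0$ the two operators agree. Summing over the degrees and integrating over the radius, we obtain (P2) from the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Lemma \ref{lem:radial}}

We use polynomial eigenfunctions, a familiar device for two-step Gibbs samplers \cite{DKS}. For $X$ uniform in $B$, put $w:=1-|X|^2$ and $H^2:=w+\ip Xv^2$. Then $H$ is the half-length of the chord through $X$ parallel to $v$.

Given this chord, $w=H^2(1-\xi^2)$ with $\xi$ uniform on $[-1,1]$. Given $w$, we have $H^2=(1-\zeta)w+\zeta$, where $\zeta:=\ip{X/|X|}v^2$ is independent of $w$. So the operator $f\mapsto\overline{P_vf}$ sends $w^j$ to a polynomial in $w$ of degree $j$ with leading coefficient
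\[
\bE(1-\xi^2)^j\cdot\bE(1-\zeta)^j,
\]
which lies in $[0,2/3]$ for $j\ge1$. This operator is self-adjoint on radial functions. Hence the orthogonal polynomials in $w$ form a complete system of eigenfunctions, with these numbers as eigenvalues.

For radial $f$ of mean zero we conclude that $\|P_vf\|_2^2=\ip f{\overline{P_vf}}\le\frac23\|f\|_2^2$. For general $f$ it follows that
\[
\Var\bar f\le3\|(I-P_v)\bar f\|_2^2\le6\|f-P_vf\|_2^2+6\|f-\bar f\|_2^2.
\]
The lemma follows because $\Var f=\|f-\bar f\|_2^2+\Var\bar f$.\qed

\subsection{Proof of Lemma \ref{lem:tensor}}

The proof adapts the Cheeger inequality for vertex boundaries of Bobkov, Houdr\'e and Tetali \cite{BHT} and the induction of Bobkov and Houdr\'e \cite{BH}.

We start in a single factor $K_i$. For a bounded upper semicontinuous function $f$, put
\[
\partial f(x):=\max\{f(y)-f(x):y\in K_i,\ d(x,y)\le1\}.
\]
This is measurable, because $f+\partial f$ is upper semicontinuous. For compact $A$, the function $\partial\one_A$ is the indicator of a set $\partial A$, and $A$ is $D_i$-disjoint from the complement of $A\cup\partial A$. Hence $\mu(\partial A)\ge h\min\{\mu(A),1-\mu(A)-\mu(\partial A)\}$, which implies
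\[
\mu(\partial A)\ge\frac h2\min\{\mu(A),1-\mu(A)\}.
\]
Integrating over the level sets $\{g\ge t\}$ gives $\bE|g|\le(2/h)\,\bE\partial g$ for every bounded upper semicontinuous $g$ with median zero. If $f$ has median zero, take $g=f|f|$, for which $\partial g\le2|f|\partial f+(\partial f)^2$. Then
\[
\bE f^2\le\frac4h\,\bE\big[|f|\partial f\big]+\frac2h\,\bE(\partial f)^2\le\frac12\,\bE f^2+\frac{10}{h^2}\,\bE(\partial f)^2.
\]
Consequently, for every bounded upper semicontinuous $f$,
\begin{equation}\label{eq:poincare}
\Var f\le20h^{-2}\,\bE(\partial f)^2.
\end{equation}

Let $\partial_i$ denote the same operation in the $i$th factor of $K$, and set $\beta:=h^2/100$. We claim that every upper semicontinuous $f:K\to[0,1]$ satisfies
\begin{equation}\label{eq:tensor}
\bE\sqrt{1+\textstyle\sum_{i\le p}(\partial_if)^2}\ge1+\beta\Var f.
\end{equation}
We induct on $p$, the case $p=0$ being trivial. Let $\bE'$ and $\Var'$ refer to the first $p-1$ factors. The function $F:=\bE'f$ on $K_p$ is upper semicontinuous by Fatou's lemma, and $\bE'\partial_pf\ge\partial F$. Convexity of the Euclidean norm on $\R^2$ and the induction hypothesis give
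\[
\bE'\sqrt{1+\textstyle\sum_{i\le p}(\partial_if)^2}\ge\sqrt{(1+\beta\Var'f)^2+(\partial F)^2}\ge1+\beta\Var'f+\tfrac15(\partial F)^2.
\]
The last step uses $\sqrt{u^2+w^2}\ge u+w^2/5$ for $1\le u\le2$ and $0\le w\le1$. Now integrate over $K_p$ and apply \eqref{eq:poincare} to $F$. Since $\Var f=\bE\Var'f+\Var F$, this proves \eqref{eq:tensor}.

Finally, let $S_1,S_2\subseteq K$ be $D$-disjoint with $\mu(S_1)\le\mu(S_2)$, and apply \eqref{eq:tensor} to the indicator of a compact set $A\subseteq S_1$. Each $\partial_i\one_A$ is at most $1$ and vanishes on $A\cup S_2$. Therefore
\[
\sqrt p\,\mu\big(K\setminus(A\cup S_2)\big)\ge\beta\mu(A)(1-\mu(A))\ge\beta\mu(A)/2.
\]
Letting $\mu(A)$ increase to $\mu(S_1)$ completes the proof.\qed

\end{document}
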